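# On the Value of Side Information in Decentralized Linearly Separable Computation With Non-Uniform Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized linearly separable computation, each of $N$ workers recovers linear combinations of $K$ messages from its own messages and the broadcasts of any $N_r$ workers. For uniform messages and few combinations, this side information is known to be useless: a master that has computed nothing can be served at the same cost. We ask what happens when the i.i.d. message symbols are not uniform. We assume the cyclic assignment with minimum computation cost, long messages, $N_r\ge2$, and $s=N-N_r\ge1$ stragglers.

For the sum of the messages, the saving due to side information is governed by the entropic doubling constant $\sigma=H(v-v')-H(v)$, where $v,v'$ are independent sums of $K/N$ message symbols. The saving is at least $sN_r\sigma/N$ bits per symbol, whatever code the master uses. It is at most $11\max\{s,N_r\}\sigma$ over finite fields of characteristic two. When $s+1$ divides $N$, it is at most $N\sigma$ over every finite field and over the reals. It vanishes exactly when $v$ is uniform on a coset of a finite subgroup. For a fixed distribution, we also determine the limiting saving per straggler as $s/N\to0$.

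## I. Introduction

Gradient coding [1] protects a distributed sum against slow workers by assigning each dataset to several workers. Distributed linearly separable computation [2] extends the task from one sum to $K_c$ linear combinations of $K$ messages. Later work has treated larger computation costs [3], other data assignments [4], [5], and deterministic demands [6].

Chen, Cheng, Huang, and Wu [7] removed the master from this model. Their workers broadcast to one another, and each may use its locally computed messages when decoding. They determined the optimal cost under the cyclic assignment and found that, for $K_c\le KN_r/N$, it equals the cost of serving a master. In that range the side information saves nothing.

This conclusion is proved for messages that are uniform over a finite field. Quantized gradients, votes, and counts are not of that kind: they are biased, or they are bounded integers whose sum must not wrap around. Malak *et al.* [8] gave achievable costs for a master under such statistics. To our knowledge, it has not been asked whether side information remains useless for them.

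Answering this needs a converse against all codes, including those that exploit algebraic structure as in [9], [10]. Cut-set bounds are known to be loose for arithmetic sums [11]. We use entropic sumset theory [12], [13] instead. One of our matching upper bounds relies on the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao [14], [15], which has also been applied to Reed–Muller codes [16].

Our contributions are as follows. All concern the cyclic assignment with minimum computation cost, $N_r\ge 2$, and at least one straggler.

- We prove that side information saves at least $sN_r\sigma/N$ bits per symbol. This holds for the sum, and for every demand matrix whose blocks of $K/N$ co-located columns have full column rank. For these tasks the saving is positive unless the distribution is uniform on a coset.
- For the sum, we give two schemes for the master that match this bound within a constant factor when the straggler fraction is fixed. One works over finite fields of bounded characteristic. The other works over all finite fields and the reals, provided $s+1$ divides $N$.
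- For the sum, we find the saving to first order when the straggler fraction is small and when the distribution is nearly uniform. For uniform $Q$-level integers with $K=N$ and $(s+1)\mid N$, we show that it is $\Theta(s\log\min\{Q,N/s\})$.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $X_{\mathcal A}=(X_n:n\in\mathcal A)$. Logarithms have base 2. Indices of workers and batches are taken modulo $N$. Subgroups are additive.

## II. System Model and Problem Formulation

Let $\mathbb F$ be a finite field $\mathbb F_q$ or $\mathbb R$. Assume that $N$ divides $K$ and that $2\le N_r\le N-1$, and put $s=N-N_r$. The messages are $W_1,\dots,W_K\in\mathbb F^L$. Their $KL$ symbols are i.i.d. with an arbitrary law of finite support. The task is $S=\mathbf F[W_1;\dots;W_K]$ for a fixed matrix $\mathbf F\in\mathbb F^{K_c\times K}$.

*1) Data Assignment Phase:* Batch $k\in[N]$ consists of $W_k,W_{k+N},\dots,W_{k+K-N}$. Worker $n$ holds batches $n,\dots,n+s$. This is the cyclic assignment of [2], [7]. The $N_r-1$ workers that miss batch $k$ form the set
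$$\mathcal M_k=\{k+1,\dots,k+N_r-1\}.$$

*2) Computing Phase:* Worker $n$ sends a string $X_n$ of $T_n$ bits, which is an arbitrary function of its batches.

*3) Decoding Phase:* Any set $\mathcal A$ of $N_r$ workers may respond. In the *decentralized* problem, every worker must recover $S$ from $X_{\mathcal A}$ and its own batches. In the *centralized* problem, a master must recover $S$ from $X_{\mathcal A}$ alone. All error probabilities must vanish as $L\to\infty$.

The communication cost is $\max_{\mathcal A}\sum_{n\in\mathcal A}T_n/L$. Let $R_{\rm dec}$ and $R_{\rm cen}$ be the infima of the limiting costs in the two problems. The saving due to side information is
$$\Delta=R_{\rm cen}-R_{\rm dec}.$$

We study two kinds of tasks, and "every task" below means either kind.

- In the *sum task*, $\mathbf F=[1,\dots,1]$. We let $G=\mathbb F$, let $V_k$ be the sum of batch $k$, and let $\Phi_k$ be the identity.
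- In a *full-rank task*, the $K_c\times\frac KN$ block $\Phi_k$ of $\mathbf F$ that multiplies batch $k$ has full column rank for every $k$. We let $G=\mathbb F^{K/N}$ and let $V_k$ be batch $k$ itself. The random demands of [7] with $K_c\ge K/N$ are of this kind with high probability for large $q$.

In both cases
$$S=\sum_{k\in[N]}\Phi_kV_k ,$$
each $\Phi_k$ is injective, and the entries of $V_1,\dots,V_N\in G^L$ are i.i.d. with some law $P$. For independent $v,v'\sim P$, define
$$h=H(v),\qquad \sigma=H(v-v')-h,\qquad \Gamma_0=\{g\in G: v+g\sim P\}.$$
The set $\Gamma_0$ is a finite subgroup. It is trivial when $\mathbb F=\mathbb R$.

We may assume that workers use batch $k$ only through $V_k$. Indeed, each batch can be generated from $V_k$ and its own independent randomness. We can fix this randomness so that the sum of the finitely many error probabilities does not increase.

*Benchmark [2], [7]:* For uniform messages, random demands, and large $q$, the optimal costs in units of $\log q$ are $R_{\rm dec}=N_r\min\{K_c,K/N\}$ and $R_{\rm cen}=\max\{R_{\rm dec},K_c\}$. Thus $\Delta=0$ for $K_c\le KN_r/N$.

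## III. Main Results

The decentralized cost depends on $P$ only through its entropy. This is a routine extension of [7].

**Theorem 1.** For every task, $R_{\rm dec}=N_rh$.

*Proof.* Let $\mathcal M_k\cup\{k\}$ respond. A worker in $\mathcal M_k$ decodes $S$ from $X_k$ and functions of the batches other than $k$. Given those batches, $S$ determines $V_k$. Fano's inequality therefore gives $T_k\ge Lh-o(L)$ for every $k$. A matching scheme is given in Section IV-A. ∎

The centralized cost depends on the additive structure of $P$.

**Theorem 2 (Achievability).**

(a) For every task, $\Delta\le sh$.

(b) For the sum task over $\mathbb F_q$ of characteristic $p$, every subgroup $\Gamma$ of $G$ gives
$$R_{\rm cen}\le N\,H(v\bmod\Gamma)+N_r\log|\Gamma|. \tag{1}$$
Consequently $\Delta\le C_p\max\{s,N_r\}\,\sigma$, where $C_2=11$ and $C_p=O(p^3)$. For a full-rank task over $\mathbb F_q$, both bounds hold with $K_c\log q$ added.

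(c) For the sum task over $\mathbb F_q$ or $\mathbb R$, if $s+1$ divides $N$, then $\Delta\le N\sigma$.

The proof is in Section IV.

**Theorem 3 (Converse).** For every task,
$$\Delta\ge\frac{sN_r}{N}\,\sigma .$$

To prove this, take a sequence of centralized schemes with $L\to\infty$, vanishing error, and cost tending to $R_{\rm cen}$. Put $Y_k=X_{\mathcal M_k}$ and $Z_k=S-\Phi_kV_k$. The pair $(Y_k,Z_k)$ is independent of $V_k$. Define
$$a_k=I(Z_k;S\mid Y_k)=H(S\mid Y_k)-Lh,$$
$$b_k=I(V_k;S\mid Y_k)=H(S\mid Y_k)-H(Z_k\mid Y_k).$$
Let $\bar a=\frac1{NL}\sum_k a_k$, $\bar b=\frac1{NL}\sum_k b_k$, and $\epsilon=\Delta/N_r$. The following lemma is proved in Appendix A.

**Lemma 1.** $\bar a\le\epsilon+o(1)$ and $\frac sN(\bar a+\bar b)\le\epsilon+o(1)$.

*Proof of Theorem 3.* For independent $x,x',z$ in an abelian group,
$$H(x+z)+H(x'+z)\ge H(x-x')+H(x+z\mid x-x')\ge H(x-x')+H(z).$$
This is the entropic Ruzsa triangle inequality [12], [13]. Apply it conditionally on $Y_k$, with $z=Z_k$ and with $x,x'$ independent copies of $\Phi_kV_k$. Since $\Phi_k$ is injective,
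$$2H(S\mid Y_k)\ge L(h+\sigma)+H(Z_k\mid Y_k).$$
This says that $a_k+b_k\ge L\sigma$, and Lemma 1 completes the proof. ∎

**Remark 1.** The idea of Lemma 1 is that if every worker sends barely $h$ bits per symbol, the stragglers' transmissions are almost redundant. All $N$ transmissions together then reveal almost nothing about a typical $V_k$. Hence $Z_k$ acts as a one-time pad that hides $V_k$ without increasing its entropy. Such a pad exists only when $\sigma$ is small.

**Corollary 1.** For the sum task, $\Delta=0$ if and only if $P$ is uniform on a coset of a finite subgroup. For full-rank tasks this condition is necessary.

*Proof.* If $\Delta=0$, then $\sigma=I(v';v-v')=0$. The laws of $v-x$ therefore coincide for all $x$ in the support of $P$. So the support lies in one coset of $\Gamma_0$, and $P$ is uniform on it. Conversely, suppose $P$ is uniform on a coset of $\Gamma$. Over $\mathbb F_q$ apply (1). Over $\mathbb R$ we have $h=0$, and Theorem 2(a) applies. ∎

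**Remark 2.** Suppose $s/N$ stays away from 0 and 1. For the sum task, Theorems 2 and 3 give $\Delta=\Theta(N\sigma)$ if the characteristic is positive and bounded, or if $(s+1)\mid N$. The constants do not depend on $P$, $K$, or the field size.

Lemma 1 also gives a second single-letter bound, proved in Appendix B.

**Lemma 2.** For every task, there is a pair $(u,u')$ with both marginals $P$ such that
$$I(u;u'-u)\le\epsilon,\qquad \frac sN\big[I(u;u'-u)+I(u;u')\big]\le\epsilon .$$

**Theorem 4 (Asymptotic optimality).**

(a) Fix $P$ and let $s/N\to0$. For the sum task, and for full-rank tasks with $\Gamma_0=\{0\}$,
$$\Delta/s\to h-\log|\Gamma_0| .$$

(b) Consider the sum task over $\mathbb F_q$. If $0\le\theta\le1$ and $P(x)\ge(1-\theta)/q$ for all $x$, then
$$\frac{1-\theta}{1+\theta N/s}\,N_r(\log q-h)\le\Delta\le N_r(\log q-h).$$

The proof is in Appendix C.

**Remark 3.** Recovering all of $V_1,\dots,V_N$ costs the master $Nh=R_{\rm dec}+sh$. When $\Gamma_0$ is trivial, part (a) says that the sum alone costs it asymptotically the same surcharge. Part (b) says that a master can exploit almost none of a slight bias, whereas the workers exploit all of it. Since $\sigma\le\log q-h$, the two parts also show that the factor $s$ in Theorem 3 and the factor $N_r$ in Theorem 2(b) both have the right order for small $s/N$.

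For quantized real messages, we obtain the order of $\Delta$ uniformly in the resolution.

**Theorem 5.** Consider the sum task over $\mathbb R$ with $K=N$ and symbols uniform on $\{0,\dots,Q-1\}$, where $Q\ge2$. Suppose $s+1$ divides $N$, and let $Q^*=\min\{Q,N/s\}$. Then
$$\tfrac1{128}\,s\log Q^*\le\Delta\le 8\,s\log Q^* .$$

The proof is in Appendix D.

As a numerical illustration, take the integer sum of fair bits with $K=N=100$, so that $h=1$ and $\sigma=1/2$. The sum has fewer than 7 bits of entropy per symbol.

- With 49 stragglers the workers need 51 bits. By Theorem 3, a master needs more than 63.
- With 9 stragglers the workers need 91 bits. In Lemma 2, let $\beta=\Pr\{u\ne u'\}$. Then $I(u;u'-u)=\beta$ and $I(u;u')=1-h_2(\beta)$, where $h_2$ is the binary entropy function. This forces $\epsilon>0.064$, so a master needs between 96.8 and 100 bits.

## IV. Achievable Distributed Computing Schemes

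We begin with a small example that separates the two problems.

**Example 1** ($K=N=4$, $N_r=3$, integer sum of fair bits).

*Data Assignment Phase:* Worker $n$ holds $V_n$ and $V_{n+1}$.

*Computing Phase:* Worker $n$ forms $B_n=V_n+V_{n+1}$. Note that $B_1+B_3=B_2+B_4=S$. In the decentralized problem it sends $B_n\bmod2$. In the centralized problem it sends a random bin index of the integer sequence $B_n$.

*Decoding Phase:* Any three parities determine the fourth. A worker then starts from its own bits and recovers all the others. The parities would not give a master the integer sum, so it decodes the $B_n$ from the bin indices.

Per symbol, one $B_n$ has entropy $3/2$ and any two have joint entropy at least $11/4$. Any three have joint entropy $31/8$, because only the inputs $0101$ and $1010$ are confused. The Slepian–Wolf conditions therefore hold at every bin rate above $31/24$.

*Performance:* We have $R_{\rm dec}=3$. Together with Theorem 3, the scheme gives $27/8\le R_{\rm cen}\le31/8$.

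### A. A Reed–Solomon Layer

We use the Reed–Solomon gradient code of [17]. Let $\mathbb E$ be a finite field of characteristic $p$ with distinct elements $\alpha_1,\dots,\alpha_N$. Suppose the holders of batch $k$ know $U_k\in\mathbb E$. Define
$$\phi(x)=\sum_{k\in[N]}U_k\prod_{i\in\mathcal M_k}(x-\alpha_i),\qquad E_n=\phi(\alpha_n).$$
The coefficient of $U_k$ in $E_n$ is nonzero exactly when worker $n$ holds batch $k$. Thus worker $n$ can send $E_n$.

**Lemma 3.**

(i) Any $N_r$ of the $E_n$ determine $E_{[N]}$ and $\sum_kU_k$.

(ii) $U_{[N]}$ is a linear function of $E_{[N]}$ and any $s$ consecutive $U_k$.

(iii) Let $\Psi:\mathbb E^N\to\mathbb F_p^d$ be additive. If each worker sends $d'=\max\{\lceil d/N_r\rceil,\lceil\log_pN\rceil\}$ further symbols of $\mathbb F_p$, a master can recover $\Psi(U_{[N]})$ from any $N_r$ workers.

*Proof.* (i) The degree of $\phi$ is at most $N_r-1$, and its coefficient of $x^{N_r-1}$ is $\sum_kU_k$.

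(ii) Given $U_n,\dots,U_{n+s-1}$, solve $E_n$ for $U_{n+s}$, and repeat.

(iii) By (ii), for each $n$ there are additive maps $\Psi_n',\Psi_n''$ with
$$\Psi(U_{[N]})=\Psi'_n(E_{[N]})+\Psi''_n(U_n,\dots,U_{n+s-1}).$$
Embed $\mathbb F_p^d$ in the message space of an $[N,N_r]$ Reed–Solomon code over $\mathbb F_{p^{d'}}$. Let $\gamma_n$ be the additive map giving the $n$-th code symbol. Worker $n$ sends $\gamma_n\Psi''_n(U_n,\dots,U_{n+s-1})$. The master knows $E_{[N]}$ by (i), so it obtains $\gamma_n\Psi(U_{[N]})$ for $N_r$ values of $n$. These determine $\Psi(U_{[N]})$. ∎

Now let all holders of $V_k$ compress it with the same almost lossless source code into $U_k\in\mathbb F_{2^\ell}$, where $\ell=Lh+o(L)$ and $2^\ell\ge N$. By (i) and (ii), every worker recovers every $V_k$ at cost $N_rh$. This completes the proof of Theorem 1.

Adding (iii) with $\Psi(U_{[N]})=(U_1,\dots,U_s)$ lets a master recover every $V_k$ at cost $Nh$. This proves Theorem 2(a).

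### B. The Subgroup Scheme

As in the scheme of Ahlswede and Han [10], the master recovers one part of each source in full and only a sum of the remaining parts.

*Computing Phase:* Fix coset representatives for $\Gamma$. Write $V_k=\tilde V_k+U_k$, where the entries of $\tilde V_k$ are representatives and $U_k\in\Gamma^L$. The workers deliver all $\tilde V_k$ by the scheme of Theorem 2(a). If $\Gamma\ne\{0\}$, they also identify $\Gamma^L$ with the additive group of a field of order $|\Gamma|^L\ge N$ and send $E_n$.

*Decoding Phase:* For the sum task, the master adds $\sum_k\tilde V_k$ and $\sum_kU_k$. This proves (1). For a full-rank task, we also apply Lemma 3(iii) to $\sum_k\Phi_kU_k$, at an extra cost of $K_c\log q$.

*Performance:* Put $b=H(v\bmod\Gamma)$ and $a=b+\log|\Gamma|-h$. Both are nonnegative, and (1) reads
$$\Delta\le sb+N_ra\le\max\{s,N_r\}(a+b).$$
The entropic Ruzsa distance is $d[x;y]=H(x-y)-\frac12H(x)-\frac12H(y)$, with $x$ and $y$ independent. If $u_\Gamma$ is uniform on $\Gamma$, then $a+b=2d[v;u_\Gamma]$. Also $\sigma=d[v;v]$.

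By [14, Theorem 1.8], for any random variables $x,y$ in $\mathbb F_2^n$ there is a subgroup $\Gamma$ with
$$d[x;u_\Gamma]+d[y;u_\Gamma]\le11\,d[x;y].$$
By [15, Theorem 1.3], the same holds in $\mathbb F_p^n$ with $O(p^3)$ in place of 11. Taking $x,y\sim P$ proves Theorem 2(b).

### C. The Window-Sum Scheme

Let $w=s+1$ and $N=mw$. Since $N_r\ge2$, we have $m\ge2$. Entropies in this subsection are per symbol.

*Computing Phase:* Worker $n$ sends a random bin index of $B_n=V_n+\dots+V_{n+s}$.

*Decoding Phase:* Divide the workers into $w$ *classes* by their residues modulo $w$. The $B_n$ of any one class add up to $S$. As in the fractional repetition code [1], the $s$ stragglers cannot meet all $w$ classes.

A single $B_n$ may have much larger entropy than $h$. The bins can nevertheless be small, because the differences
$$D_n=B_{n+1}-B_n=V_{n+w}-V_n$$
have entropy $h+\sigma$. Call $\mathcal B\subseteq[N]$ *incomplete* if it contains no whole class.

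**Lemma 4.** If $\mathcal B$ is nonempty and incomplete, there is a set $\mathcal D$ of $N_r-|\mathcal B|$ indices such that every $B_n$ is an integer linear combination of $B_{\mathcal B}$ and $D_{\mathcal D}$.

*Proof.* Add the missing workers one at a time, always choosing a worker $n+1$ whose predecessor $n$ is present. If this completes a class and another class is already complete, then $B_{n+1}$ follows from $S$. Otherwise put $n$ in $\mathcal D$ and use $B_{n+1}=B_n+D_n$. Each of the $w$ classes is completed once, so exactly $w-1$ steps are of the first kind. Hence $|\mathcal D|=N-|\mathcal B|-s$. ∎

The master need not decode every responder. It selects a decodable subset by minimizing a set function, as in [18].

**Lemma 5.** Suppose that every incomplete $\mathcal B$, including the empty set, satisfies
$$H(B_{[N]}\mid B_{\mathcal B})\le\rho\,(N_r-|\mathcal B|). \tag{2}$$
Then $R_{\rm cen}\le N_r\rho$.

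*Proof.* Fix $\rho'>\rho$ and a responding set $\mathcal A$. Choose $\mathcal B\subseteq\mathcal A$ to minimize $H(B_{\mathcal B})-\rho'|\mathcal B|$. If $\mathcal B$ were incomplete, then $\mathcal B\ne\mathcal A$, and (2) would give $H(B_{\mathcal A}\mid B_{\mathcal B})<\rho'|\mathcal A\setminus\mathcal B|$. This contradicts minimality, so $B_{\mathcal B}$ determines $S$.

Minimality also gives $H(B_{\mathcal C}\mid B_{\mathcal B\setminus\mathcal C})\le\rho'|\mathcal C|$ for all $\mathcal C\subseteq\mathcal B$. By the Slepian–Wolf theorem [19], independent random binning at any rate above $\rho'$ lets the master recover $B_{\mathcal B}$ with vanishing average error. There are finitely many sets $\mathcal A$, so one choice of bins serves them all. ∎

*Performance:* Take $\rho=h+N\sigma/N_r$. For nonempty $\mathcal B$, condition (2) follows from Lemma 4 and $H(D_n)=h+\sigma$.

For the empty set we use the Kaimanovich–Vershik inequality [20]: independent $x,y,z$ satisfy
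$$H(x+y+z)-H(x+y)\le H(x+z)-H(x).$$
Applying it $w$ times with $x=-v$, for a fresh $v\sim P$, gives $H(B_1)\le H(B_1-v)\le h+w\sigma$. Lemma 4 with $\mathcal B=\{1\}$ now yields
$$H(B_{[N]})\le h+w\sigma+(N_r-1)(h+\sigma)=N_rh+N\sigma .$$
This proves Theorem 2(c).

## V. Conclusion

Under the cyclic assignment with minimum computation cost, side information is useless for a sum only when the batch sums are uniform on a coset. Under the conditions of Remark 2, its value per worker is the entropic doubling constant up to a constant factor.

We have not determined $\Delta$ exactly in general. It also remains open whether an $O(N\sigma)$ upper bound holds over the reals when $s+1$ does not divide $N$. Other assignments, correlated messages, and general demands with $K_c<K/N$ are not treated here.

## Appendix A: Proof of Lemma 1

Write $X=X_{[N]}$ and $V=V_{[N]}$. By Fano's inequality, there is $\eta=o(L)$ with $H(S\mid X_{\mathcal A})\le\eta$ for all responding sets $\mathcal A$. The maximum over $\mathcal A$ in the cost is at least the average, so
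$$\frac1{NL}\sum_nT_n\le h+\epsilon+o(1). \tag{3}$$

*Step 1.* Let worker $n$ hold batch $k$. Then $\mathcal M_k\cup\{n\}$ is a responding set, and
$$\begin{aligned}0\le H(X_n\mid S,Y_k)&=H(X_n\mid Y_k)+H(S\mid X_n,Y_k)-H(S\mid Y_k)\\&\le T_n+\eta-Lh-a_k .\end{aligned}\tag{4}$$
Taking $n=k$, averaging over $k$, and using (3) proves the first claim.

*Step 2.* Apply (4) to all $s+1$ holders of batch $k$:
$$\begin{aligned}H(X)&\le H(Y_k)+H(S\mid Y_k)+\sum_{n\notin\mathcal M_k}H(X_n\mid S,Y_k)\\&\le\sum_nT_n-s(Lh+a_k)+(s+1)\eta .\end{aligned}$$
Averaging over $k$ gives
$$H(X)\le\sum_nT_n-sL(h+\bar a)+(s+1)\eta. \tag{5}$$

*Step 3.* The batches not held by worker $k-s$ are independent of its batches and its transmission. Moreover, the batches other than $k$ determine $Y_k$, and together with $S$ they determine $V_k$. Therefore
$$\begin{aligned}H(V_k\mid X_{k-s},V_{k-s},\dots,V_{k-1})&=H(V_k\mid X_{k-s},V_{[N]\setminus\{k\}})\\&\le H(S\mid X_{k-s},Y_k)\le\eta .\end{aligned}$$
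Starting from any $s$ consecutive batches, the chain rule gives
$$H(V\mid X)\le\sum_{k=j}^{j+s-1}H(V_k\mid X)+N_r\eta .$$
Each term satisfies
$$H(V_k\mid X)\le H(V_k\mid S,Y_k)+H(S\mid X)\le Lh-b_k+\eta .$$
Averaging over $j\in[N]$ yields
$$H(V\mid X)\le sL(h-\bar b)+N\eta. \tag{6}$$

*Step 4.* Since $X$ is a function of $V$, we have $H(X)+H(V\mid X)=NLh$. Adding (5) and (6),
$$\sum_nT_n\ge NLh+sL(\bar a+\bar b)-o(L).$$
With (3), this proves the second claim. ∎

## Appendix B: Proof of Lemma 2

We use a conditionally independent copy, a standard device in entropic sumset theory [13]. Given $(S,Y_k)$, draw $V_k'$ from the conditional law of $V_k$, independently of everything else. Put $Z_k'=S-\Phi_kV_k'$. Then $(V'_k,Z'_k,S,Y_k)$ and $(V_k,Z_k,S,Y_k)$ have the same law. By data processing,
$$I(V_k;V_k')\le I(V_k;S,Y_k)=b_k .$$
Since $\Phi_k(V_k'-V_k)=Z_k-Z_k'$ and $\Phi_k$ is injective,
$$\begin{aligned}I(V_k;V_k'-V_k)&\le I(V_k;Z_k,Z_k',Y_k)=I(V_k;Z_k'\mid Z_k,Y_k)\\&\le I(V_k,Z_k;Z_k'\mid Y_k)=I(S;Z_k'\mid Y_k)=a_k .\end{aligned}$$

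Choose $(k,i)$ uniformly from $[N]\times[L]$, and let $u,u'$ be the $i$-th entries of $V_k,V_k'$. Both have law $P$, and $u$ is independent of $(k,i)$. Because the entries of $V_k$ are independent,
$$I(u;u')\le I(u;u'\mid k,i)\le\frac1{NL}\sum_kI(V_k;V_k')\le\bar b .$$
In the same way, $I(u;u'-u)\le\bar a$.

The joint laws with marginals $P$ form a compact set on which both mutual informations are continuous. Apply Lemma 1 and pass to a convergent subsequence. ∎

## Appendix C: Proof of Theorem 4

*Part (a).* We have $\Delta\le s(h-\log|\Gamma_0|)$. This follows from Theorem 2(a) if $\Gamma_0$ is trivial, and from (1) with $\Gamma=\Gamma_0$ otherwise. In particular, $\epsilon\to0$. The pairs of Lemma 2 therefore satisfy
$$I(u;u'-u)\to0,\qquad \frac\Delta s\ge\frac{N_r}N\,I(u;u').$$

In any limit point of their laws, $g=u'-u$ is independent of $u$. Then $H(u+g)=h=H(u+g\mid g)$, so $u+g$ is also independent of $g$. Hence every value of $g$ lies in $\Gamma_0$, and
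$$I(u;u')=h-H(g)\ge h-\log|\Gamma_0| .$$
Since $N_r/N\to1$, part (a) follows.

*Part (b).* The upper bound is (1) with $\Gamma=G$. For the lower bound, write $P$ as a mixture of the uniform law, with weight $1-\theta$, and another law, with weight $\theta$. Let $\mathcal J$ be the random set of positions at which $V_k$ is drawn from the second law.

Condition on $\mathcal J$ and on the entries of $V_k$ in $\mathcal J$. On $\mathcal J$, the sum $S$ is then a known shift of $Z_k$. Outside $\mathcal J$, it is uniform and independent of $(Z_k,Y_k)$. For each fixed $\mathcal J$, the chain rule gives
$$H(Z_{k,\mathcal J}\mid Y_k)\ge\sum_{i\in\mathcal J}H(Z_{k,i}\mid Z_{k,[i-1]},Y_k).$$
Each position lies in $\mathcal J$ with probability $\theta$, so
$$H(S\mid Y_k)\ge\theta H(Z_k\mid Y_k)+(1-\theta)L\log q .$$
Substituting $H(S\mid Y_k)=Lh+a_k$ and $H(Z_k\mid Y_k)=Lh+a_k-b_k$ gives
$$(1-\theta)L(\log q-h)\le(1-\theta)a_k+\theta b_k .$$
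Average over $k$ and apply Lemma 1 to obtain $(1-\theta)(\log q-h)\le(1+\theta N/s)\,\epsilon$. ∎

## Appendix D: Proof of Theorem 5

We use the notation of Section IV-C. Since $m\ge2$, we have $N_r\ge N/2$ and $Q^*\ge2$.

*Step 1 (lower bound).* Let $(u,u')$ have marginals $P$, and put $g=u'-u$. Given $g$, the variable $u$ takes at most $Q-|g|$ values. Hence
$$I(u;g)\ge\mathbf E\log\frac Q{Q-|g|}\ge\frac{\mathbf E|g|}Q. \tag{7}$$
For independent $u,u'$, this gives $\sigma\ge(1-Q^{-2})/3\ge1/4$. Theorem 3 then gives $\Delta\ge s/8$, which suffices when $\log Q^*\le16$.

Now let $\log Q^*>16$. We may assume that $\Delta\le s\log Q^*$, so that $\epsilon\le2(\log Q^*)/Q^*$. By (7), the pair of Lemma 2 has $\mathbf E|g|\le Q\epsilon$. A nonnegative integer variable of mean $\mu$ has entropy at most $\log(e(1+\mu))$, by comparison with the geometric law. Allowing one bit for the sign, $H(g)\le\log(2e(1+Q\epsilon))$. Therefore
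$$I(u;u')\ge\log Q-H(g)\ge\log Q^*-\log\big(2e(1+2\log Q^*)\big)\ge\tfrac12\log Q^* .$$
Lemma 2 gives $\Delta\ge\frac s4\log Q^*$.

*Step 2 (carries within a class).* Let $\mathcal C_r$ be class $r$, and let $\bar D_n=D_n\bmod Q$. Given $\bar D_{\mathcal C_r}$, each $V_n$ with $n\in\mathcal C_r$ is a known shift of $V_r$ modulo $Q$. As $V_r$ runs from $0$ to $Q-1$, each of the other $m-1$ variables wraps around at most once. Thus $D_{\mathcal C_r}$ takes at most $m$ values, and
$$H(D_{\mathcal C_r}\mid\bar D_{\mathcal C_r})\le\log m .$$

Let $\mathcal K\subseteq\mathcal C_r$. Its $m$ rotations by multiples of $w$ cover each index of the class $|\mathcal K|$ times, and rotation preserves the joint law. Shearer's inequality [21] therefore gives
$$m\,H(D_{\mathcal K}\mid\bar D_{\mathcal C_r})\ge|\mathcal K|\,H(D_{\mathcal C_r}\mid\bar D_{\mathcal C_r}).$$
It follows that
$$H(D_{\mathcal C_r}\mid\bar D_{\mathcal C_r},D_{\mathcal K})\le\frac{m-|\mathcal K|}m\log m. \tag{8}$$

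*Step 3 (nonempty sets).* We verify (2) with $\rho=\log Q+4(\log m)/m$. Let $\mathcal B$ be nonempty and incomplete. Put $t=N_r-|\mathcal B|$, and take $\mathcal D$ from Lemma 4.

First reveal $\bar D_{\mathcal D}$, which costs at most $t\log Q$. By Lemma 4, all $B_n\bmod Q$, and hence all $\bar D_n$, are then known.

Next reveal $D_{\mathcal C_r}$ for the at most $t$ classes that meet $\mathcal D$. This determines $B_{[N]}$. To bound its cost, put $c_r=|\mathcal C_r\setminus\mathcal B|$. Then $c_r\ge1$ and $\sum_r(c_r-1)=t-1$. The difference $D_n$ is already known whenever $n,n+1\in\mathcal B$, so at most $c_r+c_{r+1}$ differences of class $r$ are unknown. Over the selected classes, these numbers add up to at most $2t+2(t-1)\le4t$. By (8), the cost is at most $4t(\log m)/m$, which proves (2).

*Step 4 (the empty set).* By Lemma 4 with $\mathcal B=\{1\}$, the residues $B_n\bmod Q$ have joint entropy at most $N_r\log Q$. Given these residues, all the differences cost at most $w\log m$, and $B_1$ costs at most $\log w$. Hence
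$$H(B_{[N]})\le N_r\log Q+2w\log m\le N_r\rho ,$$
where we used $N_r\ge mw/2$.

Lemma 5 now gives $\Delta\le4w\log m\le8s\log(N/s)$. Theorem 2(a) gives $\Delta\le s\log Q$. Together these prove the upper bound. ∎
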